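\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title[Generic failure of uniform null controllability]{Semi-discrete stochastic heat equations with small control regions: generic failure of uniform null controllability and the order of the optimal remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93B05, 93B07, 93C20, 65M06}
\keywords{Semi-discrete stochastic parabolic equations, controllability, discrete unique continuation, generic potentials}

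\begin{abstract}
We study the finite difference approximation, with mesh size $h$, of a stochastic heat equation with a potential in $(0,1)^n$, $n\ge2$. The drift control acts in a cube of small radius $r$, and the diffusion control acts everywhere. The diffusion coefficients are constant, or belong to a variable class that contains the separable analytic ones. We prove that uniform null controllability fails for a Baire-generic smooth time-dependent potential, and that for a dense set of potentials null controllability fails outright on infinitely many meshes. For the generic potential, a remainder $\exp(-cr^2T/h^2)$ can be reached in time $T$ at bounded cost, and a remainder $\exp(-Cr^2T/h^2)$ cannot.
\end{abstract}
\maketitle

\section{Introduction}

Let $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\ge0},\mathbb P)$ carry a one-dimensional Brownian motion $B$ with its augmented filtration. Fix $T>0$, $n\ge2$, $G=(0,1)^n$, a nonempty open set $G_0\subset G$, and positive functions $\gamma_1,\dots,\gamma_n\in C^\infty(\overline G)$. For bounded adapted $a_2,a_3$, the Dirichlet problem for
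\[
dy-\sum_{i=1}^n(\gamma_iy_{x_i})_{x_i}\,dt=(a_2y+\chi_{G_0}u)\,dt+(a_3y+v)\,dB(t)
\]
is null controllable by a theorem of Tang and Zhang \cite{TZ}. We ask how much of this property survives discretization in space.

For $N\in\mathbb N$ put $h\triangleq1/N$ and $\M\triangleq G\cap h\mathbb Z^n$. Functions on $\M$ are extended by zero to the boundary nodes. We write
\[
D_iy(x)\triangleq\frac{y(x+\frac h2e_i)-y(x-\frac h2e_i)}h,\qquad \A_iy\triangleq D_i(\gamma_iD_iy),\qquad \A\triangleq\sum_{i=1}^n\A_i,\qquad \|y\|_D^2\triangleq h^n\!\!\sum_{x\in D\cap\M}\!\!|y(x)|^2,
\]
and $\|y\|\triangleq\|y\|_G$. The semi-discrete system is
\begin{equation}\label{sys}
dy=(\A y+a_2y+\chi_{G_0}u)\,dt+(a_3y+v)\,dB(t)\quad\text{in }(0,T)\times\M,\qquad y(0)=y_0 .
\end{equation}
Throughout, the nodal values of $a_2,a_3$ are real, adapted and bounded uniformly in $h$.

\begin{definition}
For $\varepsilon\ge0$, the cost $\mathcal C_h(\varepsilon)\in[0,\infty]$ is the infimum of the constants $C$ such that every $y_0$ admits adapted controls with
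\[
\E\int_0^T(\|u\|_{G_0}^2+\|v\|^2)\,dt\le C\|y_0\|^2,\qquad \E\|y(T)\|^2\le\varepsilon\|y_0\|^2 .
\]
The system is \emph{$\phi$-null controllable} if $\limsup_{h\to0}\mathcal C_h(\phi(h))<\infty$. It is \emph{uniformly null controllable} if this holds with $\phi=0$.
\end{definition}

In one dimension no remainder $\phi$ is needed. This goes back to \cite{LZ,ABM} for autonomous deterministic equations, and L\"u and Wang \cite{LW} recently proved it for stochastic equations with time-dependent potentials. In higher dimension, the general results for arbitrary $G_0$ have a remainder. It is $e^{-c/h^2}$ in the absence of a potential \cite{BHL}; see \cite{BJW} for time-independent potentials on the whole lattice. For time-dependent potentials it is $e^{-c/h}$, by Boyer and Le Rousseau \cite{BLR} in the deterministic case and by Lecaros, P\'erez and Prado \cite{LPP} in the stochastic case. Fully discrete schemes are treated in \cite{LW2}.

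The usual justification for the remainder is an example of Kavian \cite{Zu,Bo}, carried over to \eqref{sys} in \cite{LPP}. If $n=2$, $\gamma_i=1$ and $a_2=0$, the function that alternates in sign on the diagonal and vanishes elsewhere is an eigenfunction of $-\A$ with eigenvalue $4/h^2$. This example rests on an exact symmetry of the grid and oscillates at the grid scale. It does not say whether a remainder is needed once the symmetry is broken, or how large it must be.

We answer both questions for small control regions. Fix $x^0\in G$ and put $K_r\triangleq\{x:|x-x^0|_\infty<r\}$.

\smallskip
\noindent\textbf{Assumption (H).} The functions $\gamma_1,\dots,\gamma_n$ are real analytic near $x^0$. For $i=1,2$, the function $\gamma_i$ depends only on $x_i$ in a neighborhood of the segment $\overline G\cap(x^0+\mathbb Re_i)$.
\smallskip

This holds at every point for arbitrary constants $\gamma_i$, and for analytic coefficients of the form $\gamma_i(x_i)$. Let $\X\triangleq C^\infty([0,T]\times\overline G;\mathbb R)$ with its Fr\'echet topology. Its elements are deterministic and independent of $h$.

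\begin{theorem}\label{main}
Assume \textup{(H)}. There are $r_0,c_*,C_*>0$, depending only on $\gamma$ and $x^0$, such that the following holds for every $T>0$ and every $a_3$.
\begin{enumerate}
\item[(i)] For $a_2$ in a residual subset of $\X$ and every $r\le r_0$, system \eqref{sys} with $G_0=K_r$ is $\phi$-null controllable for $\phi(h)=e^{-c_*r^2T/h^2}$, and is not for $\phi(h)=e^{-C_*r^2T/h^2}$. In particular, it is not uniformly null controllable from any $G_0\subset K_{r_0}$.
\item[(ii)] For $a_2$ in a dense subset of $\X$, there are infinitely many $h$ for which \eqref{sys} is not null controllable from $K_{r_0}$ at any cost.
\end{enumerate}
\end{theorem}

So the remainder in \cite{BLR,LPP} is not an accident of symmetry, and its exponent is governed by $(r/h)^2$, the square of the number of nodes across the control region. The unobservable solutions decay at a rate $O(r^2/h^2)$, an arbitrarily small fraction of Kavian's rate. The negative statements are proved in a stronger form in Theorem \ref{neg}. The positive one, Theorem \ref{pos}, does not need (H).

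To construct unobservable solutions, we superpose beams that bounce between opposite faces of $G$ and avoid $K_r$. Each beam dominates only during a time of order $h$, so it has no time to spread sideways. A small correction then makes the sum vanish \emph{exactly} on $K_r$, and the remaining error is turned into a real potential.

Several ingredients are classical. The beams are bouncing-ball quasimodes. Passing through a succession of modes is the idea of the counterexamples of Pli\'s and Meshkov \cite{Pl,Me}, although here the frequency decreases. We also use the convexity method of Agmon and Nirenberg \cite{AN}, and the layer-by-layer continuation familiar for discrete harmonic functions, see \cite{GM}. For the continuous wave equation, a loss of observability caused by time-dependent potentials is exhibited in \cite{LLZ}.

Section \ref{s2} contains the construction. Section \ref{s3} derives the results on observability and controllability. Three auxiliary lemmas are proved in the appendices.

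\section{Solutions that vanish on the control region}\label{s2}

\begin{theorem}\label{con}
Assume \textup{(H)}. There are $\rho,r_0,C_1>0$, depending only on $\gamma$ and $x^0$, with the following property. Let $T>0$, $0<r\le r_0$, $\rho<d_1<d_2\le2\rho$ and $m_0\in\mathbb N$. Let $a\in\X$ coincide with a polynomial $\bar a$ on $[0,T]\times K_{d_2}$. Then, for every sufficiently small $h$, there are $b\in\X$ and a solution of
\[
\partial_tz=\A z+(a+b)z\quad\text{in }[0,T]\times\M
\]
such that $\|b\|_{C^{m_0}}\le h$, $b$ vanishes at distance $\ge4h$ from $\partial K_{d_1}$, and
\begin{equation}\label{goal}
z=0\ \text{ on }[0,T]\times(K_r\cap\M),\qquad \|z(T)\|^2>e^{-C_1r^2T/h^2}\|z(0)\|^2 .
\end{equation}
\end{theorem}

The proof has five steps. We conjugate the operator (Section \ref{s21}), build the beams (Section \ref{s22}), correct them near $K_r$ (Section \ref{s23}), superpose them (Section \ref{s24}) and define $b$ (Section \ref{s25}).

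\subsection{Conjugated operator}\label{s21}
Choose $R\le1$ so that $\overline{K}_{10R}\subset G$, each $\gamma_i$ is holomorphic near the set $\{|\re x-x^0|_\infty\le10R,\ |\im x|_\infty\le10R\}$, and the second part of (H) holds within $\ell^\infty$-distance $10R$ of the two segments. The number $\rho\le R$ and a frequency parameter $\kappa$ proportional to $r$ are fixed in \eqref{choice}. A large integer $J\ge\deg\bar a$ is fixed at the very end. Constants $C_0$ depend only on $\gamma$ and $x^0$. Constants $C,c$ may depend on all the data and on $J$, but not on $h$. We always take $h$ sufficiently small.

A family of functions $f$ on $[0,T]\times\M$ is called \emph{tempered} if $|\partial_t^mf|\le C_mN^{\Lambda(m+1)}$ for all $m$, where $\Lambda$ depends only on $n$. It is called \emph{negligible} if, in addition, $|f|\le Ch^{J/4-\Lambda}$ for such a $\Lambda$.

We describe the beams in the direction $e_1$; those in the direction $e_2$ are obtained by exchanging the two indices. Write $x=(x_1,x')$ and $\A'=\A-\A_1$. Near the first segment in (H), $\A_1$ is a one-dimensional operator independent of $x'$. Let $\mu_1<\mu_2<\cdots$ be the Dirichlet eigenvalues of $-\A_1$. We call $k$ \emph{admissible} if $\mu_k\in I\triangleq[\kappa^2N^2,2\kappa^2N^2]$. The next lemma is proved in Appendix \ref{aA}.

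\begin{lemma}\label{oneD}
There is $\kappa_0\in(0,1)$, depending only on $\gamma$ and $x^0$, such that the following holds for $0<\kappa\le\kappa_0$ and admissible $k$.
\begin{enumerate}
\item[(i)] $|\mu_l-\mu_k|\ge cN$ for $l\ne k$, and every subinterval of $I$ of length $CN$ contains two eigenvalues.
\item[(ii)] The eigenvectors $\psi_k$ can be chosen real with $|\psi_k|\le C$ and, if $k+1$ is admissible too,
\[
|\psi_k(x_1)\psi_{k+1}(y_1)-\psi_k(y_1)\psi_{k+1}(x_1)|\ge c
\]
for all nodes with $|x_1-x^0_1|\le10R$ and $0<|x_1-y_1|\le2h$.
\item[(iii)] A solution of the recurrence $(\A_1+\mu_k)u=0$ that vanishes at a node $l'h$ and equals $1$ at a neighboring node satisfies $|u(lh)|\le C_0\min(|l-l'|,\kappa^{-1})$.
\end{enumerate}
\end{lemma}

We look for $z$ in the form $e^{-\Theta}Z$, where
\[
\Theta(t)\triangleq\kappa^2N^2\Big(2t-\frac{t^2}{2T}\Big),\qquad \cP\triangleq e^{\Theta}(\partial_t-\A-a)e^{-\Theta}=\partial_t-\A-a-\Theta' .
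\]
The derivative $\Theta'$ maps $[0,T]$ onto $I$. For admissible $k$, define $t_k\in[0,T]$ by $\Theta'(t_k)=\mu_k$, and put $s\triangleq N(t-t_k)$ and $\Gamma_k(t)\triangleq e^{-\kappa^2s^2/(2T)}$. Since $\Gamma_k'=(\Theta'-\mu_k)\Gamma_k$,
\begin{equation}\label{conj}
\cP(\Gamma_kw)=\Gamma_k(\partial_t-\A-a-\mu_k)w .
\end{equation}
For a polynomial $w=\sum_qc_qs^q/q!$ we put $|w|_*\triangleq\sum_q|c_q|$. Then $|\partial_s^mw|\le|w|_*e^{|s|}$. Hence, whatever the degree of $w$,
\begin{equation}\label{eval}
|\partial_t^m(\Gamma_kw)|\le C_mN^m|w|_*\quad\text{on }[0,T].
\end{equation}

\subsection{Approximate solutions}\label{s22}
We treat $x'$ as a continuous variable, on which $\A'$ acts by the same difference formula. Let $a^{(k)}$ be the Taylor polynomial of $a$ in $t$, of degree $J$, at $t_k$.

\begin{lemma}\label{beam}
Let $g\in C_c^\infty(\{|x'-(x^0)'|_\infty<d_2\})$ be real and let $k$ be admissible. There is a real function $w(t,x_1,x')$, polynomial in $t$ of degree at most $C$ and supported within distance $Jh$ of $\operatorname{supp}g$, such that
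\begin{equation}\label{beamest}
|\partial_{x'}^\alpha(w-\psi_kg)|_*\le C_\alpha h^{1/2},\qquad |(\partial_t-\A-a^{(k)}-\mu_k)w|_*\le Ch^{J-1/2}
\end{equation}
for all nodes $x_1$, all $x'$ and all $\alpha$. Moreover, $\Gamma_kw$ is tempered and $\cP(\Gamma_kw)$ is negligible.
\end{lemma}

\begin{proof}
On the $l$-th eigenspace, $\mathcal L\triangleq\partial_t-\A_1-\mu_k$ acts as $N\partial_s+\mu_l-\mu_k$. A right inverse $\mathcal R$ on polynomials is given by
\[
h\int_0^s\quad(l=k),\qquad\qquad\sum_{q\ge0}\frac{(-N\partial_s)^q}{(\mu_l-\mu_k)^{q+1}}\quad(l\neq k).
\]
By Lemma \ref{oneD}(i), $\mathcal R$ has norm $O(h)$ on polynomials of bounded degree with coefficients in the discrete space $L^2_h(0,1)$. It does not act on $x'$. The operator $\mathcal B\triangleq\A'+a^{(k)}$ maps coefficients in $C^{m+2}_{x'}(L^2_h)$ to coefficients in $C^m_{x'}(L^2_h)$, with a bound independent of $h$. It raises the degree by at most $J$ and enlarges supports by at most $h$. Set
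\[
w\triangleq\sum_{p=0}^J(\mathcal R\mathcal B)^p(\psi_kg),\qquad\text{so that}\qquad(\mathcal L-\mathcal B)w=-\mathcal B(\mathcal R\mathcal B)^J(\psi_kg).
\]
Passing from $L^2_h(0,1)$ to the maximum norm costs $h^{-1/2}$, which gives \eqref{beamest}. The last assertion follows from \eqref{conj}, \eqref{eval} and $|a-a^{(k)}|\le C|hs|^{J+1}$.
\end{proof}

\subsection{Exact vanishing near the control region}\label{s23}
Let $F$ be the set of nodes of $K_{d_1}$ that have a neighbor outside $K_{d_1}$. We shall correct $w$ by solving the equation layer by layer in $x_1$. This procedure is exponentially unstable, so we need a cut-off function with controlled growth in the complex plane. It is built in Appendix \ref{aB}.

\begin{lemma}\label{cut}
Let $m\in\mathbb N$ satisfy $mh\le\rho/15$, and put $M=m+1$ and $\lambda=\sqrt{2M}/\rho$. There is an entire function $Q$, real on $\mathbb R$, such that $Q(qh)=0$ for all integers $|q|\le m$, and, for real $x,y$,
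\[
|Q(x+iy)|\le e^{40\lambda^2y^2},\qquad |1-Q(x)|\le e^{-M/4}\quad\text{if }|x|\ge\rho .
\]
\end{lemma}

\begin{lemma}\label{exact}
In Lemma \ref{beam}, suppose that $\operatorname{supp}g\subset\{|x_j-x_j^0|>\rho\}$ for some $j\ne1$. With the choice \eqref{choice} below, there is a real function $W$, polynomial in $t$ and defined at the nodes of $K_{d_1}$, such that
\[
(\partial_t-\A-a-\mu_k)W=0\ \text{ on }K_{d_1}\setminus F,\qquad W=0\ \text{ on }K_r,\qquad |W-w|_*\le Ch^{J/4-2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an entire approximation.} Let $\bar x$ be a node nearest to $x^0$. Apply Lemma \ref{cut} with $m=\lceil3rN\rceil$, so that $3rN\le M\le4rN$. Let $\mathsf k$ be a real polynomial times $e^{-|x'|^2}$, with integral $1$ and vanishing moments of orders $1,\dots,J$. Let $w^\flat$ be the convolution of $w$ in $x'$ with $\lambda^{n-1}\mathsf k(\lambda\,\cdot)$. It is entire in $x'$, with $|w^\flat|_*\le Ce^{2\lambda^2|\im x'|^2}$. For real $x'$, Taylor's formula gives $|w^\flat-w|_*\le C\lambda^{-J}\le Ch^{J/2}$. For nodes $x_1$ with $|x_1-x_1^0|<d_1$, put
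\[
w^\sharp\triangleq Q(x_j-\bar x_j)w^\flat,\qquad f\triangleq(\partial_t-\A-\bar a-\mu_k)w^\sharp ,
\]
the first formula being used at the neighboring nodes as well. For real $x'$ we have $|w^\sharp-w|_*\le Ch^{J/2}$, because $w^\sharp-w=Q(w^\flat-w)+(Q-1)w$. In these layers $a^{(k)}=\bar a$ on the support of $w$. Therefore, on the set $|\re x'-(x^0)'|_\infty\le9R$, $|\im x'|_\infty\le3R$,
\[
|f|_*\le Ch^{J/2-2}\quad\text{for real }x',\qquad\quad |f|_*\le Ch^{-2}e^{42\lambda^2|\im x'|^2}\quad\text{for all }x' .
\]
Let $U(d,y)\triangleq\{|\re x'-(x^0)'|_\infty\le d+y,\ |\im x'|_\infty\le y\}$. Given $x'\in U(5\rho,y)$ with $y\le R$, apply the two-constants theorem to each coefficient of $\zeta\mapsto f(\re x'+\zeta\im x')$ on the upper half-disc of radius $3$. The harmonic measure of the diameter at $\zeta=i$ is $1-\frac4\pi\arctan\frac13>\frac12$. We obtain
\begin{equation}\label{fsmall}
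\sup_{U(5\rho,y)}|f|_*\le Ch^{J/4-2}e^{C_0\lambda^2y^2},\qquad0\le y\le R .
\end{equation}

\emph{Step 2: the correction.} Number the layers by $x_1=\bar x_1+lh$, so that $|l|\le L\triangleq3\rho N$. We put $W=w^\sharp+\eta$, where $\eta$ vanishes on the layers $0$ and $1$ and solves
\[
(\A_1+\mu_k)\eta=\mathcal D\eta+f,\qquad\mathcal D\triangleq\partial_t-\A'-\bar a .
\]
The operator $\mathcal D$ acts within each layer; call it $\mathcal D_l$ on layer $l$. The right inverse of $\A_1+\mu_k$ with these Cauchy data is
\[
(\mathcal Vf)(l)=h^2\sum_{l'}V(l,l')f(l'),\qquad|V(l,l')|\le C_0\min(|l-l'|,\kappa^{-1}),
\]
by Lemma \ref{oneD}(iii). The sum runs over $1\le l'<l$ or over $l<l'\le0$, and the $V(l,l')$ are numbers independent of $t$ and $x'$. Hence $\eta=\sum_{p\ge1}\eta_p$, where
\begin{equation}\label{chain}
\eta_p(l)=h^{2p}\sum V(l,l_p)\cdots V(l_2,l_1)\,\mathcal D_{l_p}\cdots\mathcal D_{l_2}f(l_1)
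\end{equation}
and the sum runs over strictly monotone chains $l_1,\dots,l_p,l$. In particular, $\eta_p(l)=0$ for $p>|l|$.

On the hyperplane $x_j=\bar x_j+qh$, the function $w^\sharp$ vanishes if $|q|\le m$. So $f$ vanishes there if $|q|\le m-1$, and $\eta_p$ vanishes there if $|q|\le m-p$. Thus $W=0$ when $|l|+|q|\le m$, and this includes all nodes of $K_r$.

\emph{Step 3: size of the correction.} There are at most $(eL/p)^p$ chains in \eqref{chain}. The gaps of a chain add up to at most $L$. By the inequality of arithmetic and geometric means, the product of the kernels is at most $C_0^p\min(\kappa^{-1},L/p)^p$.

For the norm $|\cdot|_*$, the operator $\partial_t$ has norm at most $N$. Multiplication by $t-t_k=hs$ has norm at most $(q+1)h$ on polynomials of degree $q$. All degrees in \eqref{chain} are at most $CN$, so $\partial_t-\bar a$ has norm at most $N+C\le2N$. By Cauchy's estimates, $\A'$ maps bounded holomorphic functions on $U(d+h,y+\delta)$ to such functions on $U(d,y)$, with norm at most $C_0\delta^{-2}$. Take $y=\min(\sqrt p/\lambda,R)$ and shrink the domain by $\delta=y/p$ at each of the $p-1$ applications of $\mathcal D$. Since $ph\le3\rho$, \eqref{fsmall} gives
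\[
\sup_{U(2\rho,0)}|\mathcal D_{l_p}\cdots\mathcal D_{l_2}f(l_1)|_*\le Ch^{J/4-2}C_0^p\big(N+p\lambda^2+p^2R^{-2}\big)^p .
\]
Use the bound $\kappa^{-1}$ for the kernels against the first two terms in the bracket, and the bound $L/p$ against the third. As $h\lambda^2\le8r/\rho^2$, we find
\[
|\eta_p|_*\le Ch^{J/4-2}\Big[C_2\Big(\frac{\rho}{\kappa p}+\frac{r}{\kappa\rho}+\frac{\rho^2}{R^2}\Big)\Big]^p ,
\]
where $C_2\ge1$ depends only on $\gamma$ and $x^0$. We now fix
\begin{equation}\label{choice}
\rho\triangleq\frac R{2\sqrt{C_2}},\qquad\kappa\triangleq\frac{4C_2r}{\rho},\qquad r_0\triangleq\min\Big(\frac\rho{60},\frac{\kappa_0\rho}{4C_2}\Big),
\end{equation}
with $C_2$ and $\kappa_0$ valid for both directions $e_1,e_2$. The bracket is then at most $\frac12+C/p$, and $\sum_p(\frac12+C/p)^p<\infty$. This proves the lemma.
\end{proof}

\subsection{Superposition of the beams}\label{s24}
For $j=1,\dots,n$, let $i(j)=2$ if $j=1$, and $i(j)=1$ otherwise. Let $x'$ denote the variables other than $x_{i(j)}$. Choose
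\[
g_j\in C_c^\infty\big(\{|x'-(x^0)'|_\infty<d_2,\ |x_j-x_j^0|>\rho\}\big)
\]
equal to $1$ near $\{|x'-(x^0)'|_\infty\le d_1,\ |x_j-x^0_j|=d_1\}$. We use the beams in the direction $e_{i(j)}$ with the profiles $g_j$ and $x_lg_j$, $l\ne i(j)$, for all $j$ and all admissible $k$. Index them by $\nu$. There are at most $CN$ of them.

A real combination of beams changes sign as time passes, so we cannot simply divide by it. The following substitute will be enough.

\begin{lemma}\label{two}
Let $\delta\triangleq N^{-n-6}$. There are real numbers $|\alpha_\nu|\le N$ such that $Z_0\triangleq\sum_\nu\alpha_\nu\Gamma_\nu w_\nu$ satisfies
\[
\max(|Z_0(t,x)|,|Z_0(t,y)|)>3\delta
\]
for all $t\in[0,T]$, all $x\in F$ and all nodes $y$ with $0<|y-x|_1\le2h$.
\end{lemma}

\begin{proof}
Fix $t,x,y$. For some $j$, the number $|x_j-x_j^0|$ is within $h$ of $d_1$, and then $g_j=1$ near $x$ and $y$. To fix the notation, suppose $i(j)=1$. By Lemma \ref{oneD}(i) there are admissible $k,k+1$ with $|t-t_k|+|t-t_{k+1}|\le Ch$. Hence $\Gamma_k(t),\Gamma_{k+1}(t)\ge c$.

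We claim that, for two of the beams, the $2\times2$ matrix of values at $(t,x)$ and $(t,y)$ has determinant of modulus at least $ch$. If $x_1\ne y_1$, take the profile $g_j$ and the indices $k,k+1$, and use Lemma \ref{oneD}(ii) and \eqref{beamest}. If $x_1=y_1$, then $x_l\ne y_l$ for some $l\neq1$. By Lemma \ref{oneD}(ii), one of the two indices, say $k$, has $|\psi_k(x_1)|\ge c$. Take this index and the profiles $g_j$ and $x_lg_j$. Subtract the row at $x$ from the row at $y$, and use \eqref{beamest} with $|\alpha|\le1$. The determinant is $\psi_k(x_1)^2(y_l-x_l)+O(h^{3/2})$, which proves the claim.

Now let the $\alpha_\nu$ be independent standard Gaussian variables on an auxiliary probability space. By the claim, the pair $(Z_0(t,x),Z_0(t,y))$ has a density bounded by $CN$. Take a net in $[0,T]$ of spacing $\delta N^{-4}$. The probability that both values have modulus at most $4\delta$, for some pair of nodes and some time in the net, is at most
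\[
CN^n\cdot N^4\delta^{-1}\cdot N\delta^2=C/N .
\]
With probability tending to $1$ we also have $\max|\alpha_\nu|\le N$, and then $|\partial_tZ_0|\le CN^3$ by \eqref{eval}. Any outcome outside the two exceptional events has the required property.
\end{proof}

Fix these coefficients. Let $\widehat w_\nu$ equal $W_\nu$ on $K_{d_1}$ and $w_\nu$ on $O\triangleq\M\setminus K_{d_1}$, and put $\widehat Z\triangleq\sum_\nu\alpha_\nu\Gamma_\nu\widehat w_\nu$. By Lemmas \ref{beam} and \ref{exact}, together with \eqref{conj} and \eqref{eval}, the functions $\widehat Z-Z_0$ and $\cP\widehat Z$ are negligible. Moreover, $\widehat Z=0$ on $K_r$ and $\cP\widehat Z=0$ on $K_{d_1}\setminus F$.

We next remove the error on $O$, using the concavity of $\Theta$. Let $\A_O$ be the symmetric matrix obtained by restricting $\A$ to $O$. For real $\varphi\in C_c^\infty((0,T);\mathbb R^O)$,
\[
\int_0^T\|\varphi'+(\A_O+\Theta')\varphi\|^2dt\ge2\int_0^T\langle\varphi',(\A_O+\Theta')\varphi\rangle\,dt=\frac{\kappa^2N^2}T\int_0^T\|\varphi\|^2dt .
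\]
So, for small $h$, the formal adjoint of $\partial_t-\A_O-a-\Theta'$ is bounded below by $1$ on test functions. By the Riesz theorem there is $\eta$, supported in $O$, with $\cP\eta=-\cP\widehat Z$ on $O$ and $\int_0^T\|\eta\|^2\le\int_0^T\|\cP\widehat Z\|^2$. This is a linear differential system whose matrix is $O(N^2)$ with all its time derivatives. Hence $\eta$ is smooth and negligible.

Thus $Z_1\triangleq\widehat Z+\eta$ vanishes on $K_r$, the functions $Z_1-Z_0$ and $f_1\triangleq\cP Z_1$ are negligible, and $f_1$ is supported in $F$.

\subsection{Construction of the potential}\label{s25}
For $x\in F$, choose a neighbor $x^+\in O$, and let $c_x\triangleq(\A\mathbf 1_{x^+})(x)\ge cN^2$. Take $\chi\in C_c^\infty(-2,2)$ with $\chi=1$ on $[-1,1]$, and put
\[
\theta_x(t)\triangleq c_x^{-1}f_1(t,x)\,\chi\big(Z_0(t,x)/\delta\big),\qquad Z\triangleq Z_1+\sum_{x\in F}\theta_x\mathbf 1_{x^+}.
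\]
Then $Z=0$ on $K_r$, and $Z-Z_0$ and $\cP Z$ are negligible. We can write
\[
\cP Z=\sum_{x\in F}\epsilon_x,\qquad\epsilon_x\triangleq f_1(\cdot,x)\mathbf 1_x+\cP(\theta_x\mathbf 1_{x^+}).
\]
At the node $x$, we have $\epsilon_x=f_1\,(1-\chi(Z_0/\delta))$, which vanishes when $|Z_0(t,x)|\le\delta$. At a node $y\ne x$, the term $\epsilon_x$ vanishes unless $|y-x|_1\le2h$ and $|Z_0(t,x)|\le2\delta$. In that case $|Z_0(t,y)|>3\delta$ by Lemma \ref{two}. Therefore $\cP Z=0$ wherever $|Z_0|\le\delta$.

For large $J$ we have $|Z-Z_0|\le\delta/2$, so $\cP Z=0$ wherever $|Z|\le\delta/2$. Let $\iota\in C^\infty(\mathbb R)$ satisfy $\iota(u)=1/u$ for $|u|\ge1/2$. On the nodes, define
\[
b\triangleq\delta^{-1}\iota(Z/\delta)\,\cP Z,\qquad\text{so that}\qquad\cP Z=bZ .
\]
The function $b$ is negligible and is supported within $3h$ of $\partial K_{d_1}$. Extend it to $\overline G$ by $\sum_{y\in\M}b(t,y)\chi_1((x-y)/h)$, where $\chi_1$ is smooth, supported in the ball of radius $\frac12$, and $\chi_1(0)=1$. Each space derivative costs a factor $N$. In time we use the interpolation inequality $\|b\|_{C^{m_0}}^2\le C\|b\|_{C^0}\|b\|_{C^{2m_0}}$. This gives $\|b\|_{C^{m_0}}\le Ch^{J/8-\Lambda'}$, where $\Lambda'$ depends only on $n$ and $m_0$. We fix $J$ so large that this is at most $h$.

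Finally, $z\triangleq e^{-\Theta}Z$ solves the required equation and vanishes on $K_r$. We have $\|Z(0)\|\le CN^2$, and $\|Z(T)\|\ge h^{n/2}\delta$ by Lemma \ref{two}. Since $2\Theta(T)=3\kappa^2TN^2$, \eqref{goal} holds with $C_1\triangleq4(\kappa/r)^2$. Theorem \ref{con} is proved. \qed

\section{Observability and controllability of the stochastic system}\label{s3}

For a deterministic potential $a_2$, put $a(t,x)=a_2(T-t,x)$. After reversing time, the adjoint equation with deterministic data is
\begin{equation}\label{adj}
\partial_tz=\A z+az\quad\text{in }(0,T)\times\M .
\end{equation}

\subsection{Lack of controllability}

\begin{theorem}\label{neg}
Assume \textup{(H)}. With the constants of Theorem \ref{con}, put $C_*=4C_1$ and $\phi_r(h)=e^{-C_*r^2T/h^2}$. Let $\mathcal H$ be any infinite set of mesh sizes.
\begin{enumerate}
\item[(i)] Given any $\mathsf K:\mathcal H\to(0,\infty)$, there is a residual set of $a_2\in\X$ such that, for all $r\le r_0$, $G_0\subset K_r$ and $a_3$, we have $\mathcal C_h(\phi_r(h))\ge\mathsf K(h)$ for infinitely many $h\in\mathcal H$.
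\item[(ii)] There is a dense set of $a_2\in\X$ such that, for all $r\le r_0$, $G_0\subset K_r$ and $a_3$, we have $\mathcal C_h(\phi_r(h))=\infty$ for infinitely many $h\in\mathcal H$.
\end{enumerate}
\end{theorem}

\begin{proof}
As in \cite{LPP}, we take expectations. If $z$ solves \eqref{adj}, then
\[
\langle\E y(T),z(0)\rangle-\langle y_0,z(T)\rangle=\int_0^T\langle\chi_{G_0}\E u(t),z(T-t)\rangle\,dt .
\]
Choosing $y_0=z(T)$, we see that $\mathcal C_h(\varepsilon)<C$ implies
\begin{equation}\label{nec}
\|z(T)\|\le\Big(C\int_0^T\|z\|_{G_0}^2dt\Big)^{1/2}+\varepsilon^{1/2}\|z(0)\| .
\end{equation}
It suffices to treat the radii $r=2^{-l}r_0$, with $G_0=K_r$ and $\varepsilon=e^{-C_1r^2T/h^2}$. The other cases follow by monotonicity, since $C_*=4C_1$.

(i) Let $\mathcal O_{r,h}$ be the set of $a\in\X$ for which some solution violates \eqref{nec} with $C=\mathsf K(h)$. It is open, because solutions depend continuously on $a$. Polynomials are dense in $\X$. So Theorem \ref{con} shows that $\bigcup_{h\in\mathcal H,\,h<1/q}\mathcal O_{r,h}$ is dense for every $q\in\mathbb N$. The intersection of these sets over $q$ and $l$ is residual.

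(ii) Let $a^1$ be a polynomial, $m_0\in\mathbb N$ and $\epsilon>0$. Let $(r_p)_{p\geq1}$ take each value $2^{-l}r_0$ infinitely often. Suppose that $h_1,\dots,h_{p-1}$ have been chosen, and that $a^p=a^1$ on $[0,T]\times K_{d_2}$ for some $d_2\in(\rho,2\rho]$. Choose $d_1\in(\rho,d_2)$ so that $\partial K_{d_1}$ contains no node of the previous meshes.

Apply Theorem \ref{con} to $a^p$, with radius $r_p$ and order $m_0+p$. Take $h_p\in\mathcal H$ so small that $h_p\le2^{-p}\epsilon$, that $d_1-5h_p>\rho$, and that the resulting $b^p$ vanishes at the nodes of the previous meshes. Then $a^{p+1}\triangleq a^p+b^p$ equals $a^1$ on $[0,T]\times K_{d_1-5h_p}$, and the induction continues.

The sequence $(a^p)$ converges in $\X$ to some $a$ with $\|a-a^1\|_{C^{m_0}}\le\epsilon$. On the mesh of size $h_p$ we have $a=a^{p+1}$. So \eqref{adj} has a solution satisfying \eqref{goal} there, and it violates \eqref{nec} for every $C$.
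\end{proof}

\subsection{The matching observability inequality}
From now on (H) is not assumed. We use the estimate of Boyer and Le Rousseau, with its explicit dependence on the length of the time interval.

\begin{proposition}[{\cite[Proposition 4.1]{BLR}}]\label{blr}
Let $G_1\subset G$ be open and nonempty. There are $c_3,C_3>0$, depending only on $\gamma$ and $G_1$, with the following property. If $\ell>0$, $|a|\le A$ and $h(1+\ell^{-1}+A^{2/3})\le c_3$, then the solutions of \eqref{adj} on $(0,\ell)$ satisfy
\[
\|z(\ell)\|^2\le e^{C_3(1+\ell^{-1}+\ell A+A^{2/3})}\int_0^\ell\|z\|_{G_1}^2dt+e^{-c_3/h+C_3\ell A}\|z(0)\|^2 .
\]
\end{proposition}

To pass from a fixed set $G_1$ to $K_r$, we use a convexified logarithmic weight, as in the continuous theory \cite{Ho}. Put $\varrho(x)\triangleq(\sum_i(x_i-x_i^0)^2/\gamma_i(x^0))^{1/2}$. The following estimate is proved in Appendix \ref{aC}.

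\begin{lemma}\label{carl}
There are $\varrho_0,\epsilon_0\in(0,1)$, depending only on $\gamma$ and $x^0$, with the following property. Let $0<r'<\varrho_0$ and $\tau=\epsilon_0r'$, and let $\Psi=\Psi(\varrho)$ satisfy $\Psi'(\varrho)=-\tau\varrho^{-1}\exp(r'/\varrho-2\sqrt\varrho)$. Then there are $C,h_0>0$, which may depend on $r'$, such that
\[
h^{1/2}\|e^{\Psi/h}w\|\le C\|e^{\Psi/h}(h^2\A+E)w\|
\]
for $h\le h_0$, all $E\in\mathbb C$ with $|\re E|\le\tau^2$, and all $w:\M\to\mathbb C$ supported in $\{r'<\varrho<\varrho_0\}$.
\end{lemma}

\begin{theorem}\label{obs}
There are $r_1,c_*>0$, depending only on $\gamma$ and $x^0$, with the following property. For $0<r\le r_1$, $T>0$ and $A>0$, there are $C,h_0>0$ such that, if $|a|\le A$ and $h\le h_0$, the solutions of \eqref{adj} satisfy
\[
\|z(T)\|^2\le C\int_0^T\|z\|_{K_r}^2dt+e^{-c_*r^2T/h^2}\|z(0)\|^2 .
\]
\end{theorem}

\begin{proof}
Take $r'=r/(2\max_i\gamma_i(x^0)^{1/2})$, so that $\{\varrho<2r'\}\subset K_r$. For small $r$ we have $r'<\varrho_0/4$. Let $G_1=\{\varrho_0/4<\varrho<\varrho_0/2\}$, and let $c_3,C_3$ be its constants in Proposition \ref{blr}. They do not depend on $r$. Put $\beta=\tau/(40(C_3+1))$, a fixed multiple of $r$, and take $r_1$ so small that $\beta\le c_3/8$. Set
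\[
\vartheta(t)=\frac{\beta^2}{h^2}\,\frac{t(T-t)}T,\qquad[z]_D^2=\int_0^Te^{2\vartheta}\|z\|_D^2dt,\qquad\mathcal E=e^{\vartheta(T/8)}\|z(0)\| .
\]
Below, $L$ denotes constants independent of $h$. We use freely that $\|z(t_2)\|\le e^{AT}\|z(t_1)\|$ for $t_1\le t_2$.

\emph{Step 1.} Let $w$ have compact support in $(0,T)\times\{r'<\varrho<\varrho_0\}$. We claim that, in $L^2((0,T)\times\M)$,
\begin{equation}\label{pc}
\|e^{\vartheta+\Psi/h}w\|\le Ch^{3/2}\|e^{\vartheta+\Psi/h}(\partial_t-\A-a)w\| .
\end{equation}
If $a=0$ and $\vartheta$ is replaced by an affine function with slope at most $\tau^2/h^2$ in modulus, this follows from Lemma \ref{carl} by the Fourier transform in $t$. On an interval of length $2h$, $\vartheta$ differs from such a function by $O(1)$. Use a partition of unity in time at scale $h$. The derivatives of the partition and the potential contribute $O(h^{1/2})$ times the left-hand side, and \eqref{pc} follows.

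Apply \eqref{pc} to $w=\chi(t)\mathbf 1_{\{r'<\varrho<\varrho_0\}}z$, where $\chi\in C_c^\infty(0,T)$ equals $1$ on $[T/8,7T/8]$. The commutator of $\A$ with the indicator has norm $O(h^{-2})$. It involves only nodes of $K_r$ and nodes within $O(h)$ of $\{\varrho=\varrho_0\}$. On $G_1$ we have $\Psi-\Psi(\varrho_0)\ge\tau e^{-2}\log2>\tau/20$. Hence, for small $h$,
\begin{equation}\label{in}
[z]_{G_1}\le e^{L/h}([z]_{K_r}+\mathcal E)+e^{-\tau/(20h)}[z]_G .
\end{equation}

\emph{Step 2.} Proposition \ref{blr} with $\ell=h/\beta$ gives, for $t\ge\ell$,
\[
\|z(t)\|^2\le e^{2C_3\beta/h}\int_{t-\ell}^t\|z\|^2_{G_1}+e^{-c_3/(2h)}\|z(t-\ell)\|^2 .
\]
Multiply by $e^{2\vartheta(t)}$ and integrate. Since $\vartheta$ varies by at most $\beta/h$ on an interval of length $\ell$,
\[
[z]_G^2\le C\mathcal E^2+e^{\tau/(20h)}[z]_{G_1}^2+e^{-c_3/(4h)}[z]_G^2 .
\]
Inserting \eqref{in} and absorbing, we get $[z]_G^2\le e^{L/h}([z]_{K_r}^2+\mathcal E^2)$. The times $|t-T/2|\le h$ show that $he^{2\vartheta(T/2)}\|z(T)\|^2\le C[z]_G^2$. As $2\vartheta(T/2)-2\vartheta(T/8)=\frac9{32}\beta^2T/h^2$, we conclude that
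\begin{equation}\label{costly}
\|z(T)\|^2\le e^{L/h}\int_0^T\|z\|_{K_r}^2dt+e^{-\beta^2T/(4h^2)}\|z(0)\|^2 .
\end{equation}

\emph{Step 3.} Use \eqref{costly} on $(0,T/2)$, and let $L$ be its constant there. Divide $(T/2,T)$ into $q$ equal intervals, and apply Proposition \ref{blr} with the set $K_r$ on each of them. Its constant $c_3$ does not depend on $q$. So, for $q$ large and fixed,
\[
\|z(T)\|^2\le C\int_{T/2}^T\|z\|^2_{K_r}dt+e^{-L/h}\|z(T/2)\|^2 .
\]
The two inequalities give the theorem with $c_*r^2=\beta^2/8$.
\end{proof}

\subsection{Controllability}

\begin{theorem}\label{pos}
Let $\gamma_i\in C^\infty(\overline G)$ be positive, $0<r\le r_1$ and $G_0\supset K_r$. For every $T>0$ and all bounded adapted $a_2,a_3$, system \eqref{sys} is $\phi$-null controllable with $\phi(h)=e^{-c_*r^2T/h^2}$.
\end{theorem}

\begin{proof}
For each sample point, consider the equation $\partial_t\tilde y=\A\tilde y+a_2\tilde y+\chi_{K_r}\tilde u$ with $\tilde y(0)=y_0$. By Theorem \ref{obs} and the penalized HUM duality \cite{Bo}, the minimum of
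\[
C^{-1}\int_0^T\|\tilde u\|_{K_r}^2dt+\phi(h)^{-1}\|\tilde y(T)\|^2
\]
is at most $\|y_0\|^2$. The minimizer depends continuously on the potential, so it is measurable.

We make it adapted by the lifting of L\"u and Wang \cite{LW}. Put $y(t)=\E[\tilde y(t)|\mathcal F_t]$ and $u(t)=\chi_{K_r}\E[\tilde u(t)|\mathcal F_t]$. Since $a_2$ is adapted, $y(t)-\int_0^t(\A y+a_2y+u)$ is a square integrable martingale. Write it as $y_0+\int_0^tY\,dB$. Then $y$ solves \eqref{sys} with $v=Y-a_3y$. Jensen's inequality gives the required bounds on $u$ and $y(T)$. By It\^o's formula,
\[
\E\int_0^T\|Y\|^2dt=\E\|y(T)\|^2-\|y_0\|^2-2\E\int_0^T\langle\A y+a_2y+u,y\rangle\,dt .
\]
This is at most $C\|y_0\|^2$, by the energy estimate for $\tilde y$ and Jensen's inequality for the convex forms $\|y\|^2$ and $\langle-\A y,y\rangle$.
\end{proof}

Theorem \ref{main} follows from Theorem \ref{neg} with $\mathsf K(h)=1/h$ and Theorem \ref{pos}, after replacing $r_0$ by $\min(r_0,r_1)$.

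\section{Concluding remarks}

Under (H), and for small control regions, no nonempty open set of smooth potentials consists of uniformly null controllable systems. So no argument that is stable under small smooth perturbations of the potential, as Carleman estimates are, can remove the remainder there. The diffusion control does not help, because the obstruction is already present in $\E y$. In particular, the one-dimensional result of \cite{LW} does not extend to arbitrary control regions in any dimension $n\ge2$, for any choice of constant diffusion coefficients.

The results have some limits. Genericity is meant in the sense of Baire, and the failure occurs along a sequence of meshes, which can be taken inside any prescribed infinite family. The potentials depend on time, and the system has no convection term. The constants $c_*$ and $C_*$ are not claimed to agree.

Assumption (H) provides two families of rays that avoid the control region and surround it. It also makes the kernel in \eqref{chain} independent of the transversal variables. We have not proved the lower bound for general diffusion coefficients, where the geometry of the rays would have to be taken into account.

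\appendix

\section{The one-dimensional operator}\label{aA}

\begin{proof}[Proof of Lemma \ref{oneD}]
Write $\gamma$ for $\gamma_1$ and $x$ for $x_1$. For $E\in[\kappa^2/4,4\kappa^2]$ and small $\kappa_0$, define $\xi(x,E)\in(0,\pi/4)$ by $2\gamma(x)(1-\cos\xi)=E$. Then $C_0^{-1}\kappa\le\xi\le C_0\kappa$. Put
\[
S(x,E)=\int_0^x\xi,\qquad A=(\gamma\sin\xi)^{-1/2},\qquad U=Ae^{iS/h}.
\]
Taylor's formula gives
\[
e^{-iS/h}(h^2\A_1+E)U=\big(E-2\gamma(1-\cos\xi)\big)A+\frac{ih}A(\gamma A^2\sin\xi)'+O(h^2)=O(h^2).
\]
Let $\Phi_l$ be the matrix of the values of $U,\overline U$ at $lh$ and $(l+1)h$. It is bounded and has a bounded inverse. The transfer matrix of the recurrence is therefore $\Phi_l(\mathrm{Id}+O(h^2))\Phi_{l-1}^{-1}$. Multiplying at most $N$ such matrices, we see that a solution with bounded data at two consecutive nodes differs by $O(h)$ from the combination of $U,\overline U$ with the same data.

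In (iii), this combination is
\[
\frac{A(lh)\sin\big((S(lh)-S(l'h))/h\big)}{A(l'h\pm h)\sin\big((S(l'h\pm h)-S(l'h))/h\big)} .
\]
The bounds on $\xi$ show that it is at most $C_0\min(|l-l'|,\kappa^{-1})$ in modulus. This proves (iii).

The solution with the data of $\im U$ at $0$ and $h$ vanishes at $0$, is continuous in $E$, and equals $A\sin(S/h)+O(h)$. We use it to normalize the eigenvectors. An eigenvalue $E/h^2$ thus satisfies $S(1,E)=q\pi h+O(h^2)$ for some integer $q$. By the intermediate value theorem, every $q$ away from the ends of the range occurs. Also $\partial_ES(1,E)$ is bounded above and below by positive constants. No $q$ occurs twice, since two orthogonal eigenvectors of norm at least $c$ would then differ by $O(h)$. This proves (i).

It also follows that $h^2(\mu_{k+1}-\mu_k)=\pi h/\partial_ES(1,E)+O(h^2)$, where $E=h^2\mu_k$. So the phases of $\psi_{k+1}$ and $\psi_k$ at $x$ differ by $\sigma(x)+O(h)$, where $\sigma(x)=\pi\,\partial_ES(x,E)/\partial_ES(1,E)$. As $\partial_E\xi>0$, this number stays in a compact subset of $(0,\pi)$ when $x$ stays in a compact subset of $(0,1)$. For $y_1=x_1+lh$, the determinant in (ii) equals $-A^2\sin\sigma\,\sin(l\xi)+O(h)$. This proves (ii).
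\end{proof}

\section{The entire cut-off function}\label{aB}

\begin{proof}[Proof of Lemma \ref{cut}]
For $q=0,\dots,m$, let $\zeta_q=(\lambda qh)^2$. Then $0\le\zeta_q\le M/100$. Let $\Delta=\{\theta\in[0,\infty)^M:\sum\theta_q\le1\}$, whose volume is $1/M!$. With $\zeta=\lambda^2(x+iy)^2$, define
\[
Q(x+iy)=\prod_{q=0}^m(\zeta-\zeta_q)\int_\Delta\exp\Big(-\sum_{q=0}^m\theta_q(\zeta-\zeta_q)\Big)d\theta .
\]
This function is entire, real on $\mathbb R$, and has the required zeros. Put $X=\lambda x$ and $Y=\lambda y$. Since $-\re\zeta\le Y^2$,
\[
|Q|\le\frac{(|\zeta|+M/100)^M}{M!}\,e^{M/100+Y^2}.
\]
If $|\zeta|\le M/4$, this is at most $(0.26\,e^{1.01})^Me^{Y^2}\le e^{Y^2}$. If $|\zeta|\ge M/4$ and $|Y|\ge|X|/2$, then $|\zeta|\le5Y^2$, and $|Q|\le e^{|\zeta|+M/50+Y^2}\le e^{7Y^2}$.

In the remaining case $X^2\ge M/5$ and $\re(\zeta-\zeta_q)\ge X^2/2$. Enlarging $\Delta$ to the whole orthant gives
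\[
|Q|\le\prod_q\frac{|\zeta-\zeta_q|}{\re(\zeta-\zeta_q)}\le\Big(1+\frac{16Y^2}{X^2}\Big)^{M/2}\le e^{40Y^2}.
\]

Finally, let $y=0$ and $|x|\ge\rho$, so that $\zeta\ge2M$. Then $Q$ is the probability that $\sum_q\mathsf e_q/(\zeta-\zeta_q)\le1$, where the $\mathsf e_q$ are independent standard exponential variables. By Markov's inequality for $\exp(\frac12\sum\mathsf e_q)$, we get $0\le1-Q\le2^Me^{-0.995M}\le e^{-M/4}$.
\end{proof}

\section{The local Carleman estimate}\label{aC}

\begin{proof}[Proof of Lemma \ref{carl}]
Extend $\gamma_i$ and $\Psi$ from a neighborhood of the closed annulus to smooth functions on $\mathbb R^n$ that are bounded with all derivatives. The operator $P=-e^{\Psi/h}(h^2\A+E)e^{-\Psi/h}$ acts on $L^2(\mathbb R^n)$. It is a semiclassical pseudodifferential operator with bounded symbol, periodic in $\xi$. Its principal symbol is
\[
p(x,\xi)=H(x,\zeta)-E,\qquad\zeta=\xi+i\nabla\Psi,\qquad H(x,\zeta)=\sum_j2\gamma_j(x)(1-\cos\zeta_j).
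\]
We first show that, on the closed annulus, $p=0$ implies
\begin{equation}\label{br}
\{\re p,\im p\}=\nabla^2\Psi(H_\zeta,\overline{H_\zeta})+\im(H_x\cdot\overline{H_\zeta})>0 .
\end{equation}
Put $\sigma=-\Psi'(\varrho)$. Then $e^{-2}\tau/\varrho\le\sigma\le e\tau/\varrho\le e\epsilon_0$, so $\tau^2\le C_0\varrho^2\sigma^2$. Take $\xi\in[-\pi,\pi]^n$. The equation $\re p=0$ gives $\sum_j(1-\cos\xi_j)\le C_0\sigma^2$, and hence $|\zeta|\le C_0\sigma$.

The Poisson bracket is invariant under the change of variables $x_j\mapsto(x_j-x_j^0)/\gamma_j(x^0)^{1/2}$. In the new variables $\varrho=|x|$, and
\[
H=\zeta\cdot\zeta+O\big(\sigma^2(\varrho+\sigma^2)\big),\qquad H_\zeta=2\zeta+O\big(\sigma(\varrho+\sigma^2)\big),\qquad H_x=O(\sigma^2),
\]
with constants depending only on $\gamma$. With $\nu=x/|x|$ and $\epsilon=\sqrt\varrho+r'/\varrho\le2$, we have
\[
\nabla\Psi=-\sigma\nu,\qquad\nabla^2\Psi=\frac\sigma\varrho\big((2+\epsilon)\,\nu\otimes\nu-\mathrm{Id}\big).
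\]
It follows that $\nabla^2\Psi(\zeta,\bar\zeta)\ge\frac\sigma\varrho\big((1+\epsilon)\sigma^2-|\xi|^2\big)$. The equation $\re p=0$ also gives $|\xi|^2\le\sigma^2+C_0\sigma^2(\varrho+\sigma^2)$. Since $\sigma^2\le e^2\epsilon_0^2r'/\varrho$, we obtain
\[
\{\re p,\im p\}\ge\frac{4\sigma^3}\varrho\Big(\sqrt\varrho+\frac{r'}\varrho-C_0\varrho-C_0\epsilon_0^2\frac{r'}\varrho\Big).
\]
This is positive if $\varrho_0$ and $\epsilon_0$ are small, independently of $r'$. So \eqref{br} holds.

The estimate is immediate for large $|E|$, because $P+E$ is bounded uniformly in $h$. For $E$ in a compact set we follow the usual argument \cite[Section 7.2]{Zw}. By \eqref{br} and compactness, there is $K$ such that $K|p|^2+\{\re p,\im p\}\ge c>0$ near the closed annulus. Write $P=P_1+iP_2$ with $P_1,P_2$ self-adjoint. For $w$ supported in the annulus and small $h$, G\aa rding's inequality gives
\[
\|Pw\|_{L^2}^2\ge h\big\langle\big(K(P_1^2+P_2^2)+ih^{-1}[P_1,P_2]\big)w,w\big\rangle\ge\tfrac c2h\|w\|_{L^2}^2 .
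\]
The operator $P$ involves only translations by $\pm he_j$ and multiplications by continuous functions. Apply the last inequality to $\sum_{y\in\M}w(y)\varepsilon^{-n/2}\chi_1((\cdot-y)/\varepsilon)$, with $\chi_1$ as in Section \ref{s25}, and let $\varepsilon\to0$. This yields the estimate on the mesh.
\end{proof}

\end{document}
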